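# (Less) Efficient Reinforcement Learning via Tempered Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) has polynomial Bayesian regret under every prior, provided Bayes' rule is applied exactly. We ask how exact it has to be. Suppose the prior is correct, but the likelihood is raised to a power $\eta$. Taking $\eta<1$ widens the posterior and is commonly used to encourage exploration. We show that it can stop exploration: with $S$ states, known transitions and independent uniform priors on the rewards, any fixed $\eta<1$ can give linear regret for $e^{\Omega(S)}$ episodes. We then determine how much tempering PSRL tolerates. For arbitrary priors on MDPs with $A$ actions and Bernoulli rewards, the critical size of $|\eta-1|$ is $1/(S^2A)$. For fixed $A$, it is $S^{-3/2}$ when the prior is independent across state-action pairs, and $S^{-1/2}$ when each unknown pair also has at most four outcomes. Beyond these thresholds, our upper and lower bounds determine the logarithm of the worst-case learning time up to logarithmic factors.

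## 1 Introduction

An agent in an unknown Markov decision process (MDP) must sometimes give up reward in order to learn. PSRL [1] handles this by drawing one MDP from the posterior before each episode and acting optimally for the draw. Osband, Russo and Van Roy [2] proved that, for any prior, its Bayesian regret is $\tilde O(\tau S\sqrt{AT})$ over $T$ steps with episodes of length $\tau$. The bound was sharpened for Dirichlet priors in [3], and Goo and Hong [4] recently obtained the minimax leading order for arbitrary priors on time-inhomogeneous MDPs. These proofs all start from one identity: given the history, the sampled MDP and the true MDP have the same distribution.

Implementations often break this identity on purpose by raising the likelihood to a power $\eta$. Values $\eta>1$ give the cold posteriors of deep learning [5], which can also improve Bayesian Q-learning [6]. Values $\eta<1$ give fractional posteriors [7], which are more dispersed. In [2], exploration is attributed to the variance of the sampled policies. One might therefore expect a little extra variance to cost at most a constant factor. For bandits with independent priors, Jaiswal et al. [8] support this view with near-optimal regret bounds for every fixed $\eta<1$. They have since connected tempering to variance inflation in linear bandits [9].

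We study whether the any-prior guarantee of [2] survives tempering. It does so only in a window around $\eta=1$ that shrinks polynomially with the number of states, and we find the width of that window. The obstruction is a small bias. Tempering widens each posterior, but it also pulls the posterior toward the prior mean, and the net effect can be a pessimistic sample. An action that leads to many states averages their sampling noise away and retains their bias.

The closest earlier result is due to Hamidi and Bayati [10]. They showed that linear Thompson sampling with a mismatched noise variance can have linear regret for a time exponential in the dimension. In a Gaussian model, such a mismatch is a form of tempering. Phan et al. [11] showed that a constant inference error in each round can cause linear regret in bandits. Neither work treats MDPs or locates the boundary between polynomial and exponential learning time.

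Our upper bound uses confidence sets in the manner of [2, 12]. It also compares the sample with the worst plausible model, an idea from the analysis of randomized exploration [13]. Our lower bound borrows moment matching from entropy estimation [14]. The connection is that, to first order in $\eta-1$, tempering favors models according to the entropy of their outcomes, and entropy is hard to learn from data.

## 2 Problem formulation

An MDP $M$ has $S$ states, $A\ge2$ actions, horizon $\tau\ge2$ and a known initial distribution. A state-action pair $x$ produces an *outcome* with law $P_x^M$, consisting of a reward in $[0,1]$ and a next state. The agent observes the outcome of each of the $\tau$ steps. Let $V^M_\mu$ be the expected total reward of policy $\mu$, and let $v(M)=\max_\mu V^M_\mu$.

The true MDP $M^*$ is drawn from a prior $f$. In episode $k$, the agent has history $H_k$ and follows a policy $\mu_k$. Its Bayesian regret over $K$ episodes, or $T=K\tau$ steps, is
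$$
\mathrm{BR}(K)=\mathbb E\sum_{k=1}^K\Delta_k,\qquad \Delta_k=v(M^*)-V^{M^*}_{\mu_k}.
$$

A pair is *known* if its outcome law is the same throughout the support of $f$. We assume that the outcomes of each unknown pair lie in a fixed set of size at most $n$, where $n\ge2$. With Bernoulli rewards, we can always take $n=2S$.

We say that $f$ has *blocks* $\mathcal B_1,\dots,\mathcal B_B$ if these sets partition the unknown pairs and the collections $(P^M_x)_{x\in\mathcal B_j}$ are independent under $f$. Every prior can be described with one block. A prior has *independent pairs* if the blocks can be taken to be singletons. The letters $c,C,\gamma_0$ denote positive absolute constants.

## 3 Tempered posterior sampling

Let $L_k(M)$ be the likelihood of the outcomes observed at unknown pairs before episode $k$. For $\eta>0$, define
$$
p_k(dM)\propto L_k(M)f(dM),\qquad q_k(dM)\propto L_k(M)^\eta f(dM),\qquad \gamma=|\eta-1|.
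$$
Whatever algorithm collects the data, $p_k$ is the conditional law of $M^*$ given $H_k$.

> **Algorithm: Tempered PSRL**
>
> For episodes $k=1,2,\dots$:
> 1. Draw $M_k\sim q_k$.
> 2. Compute an optimal policy $\mu_k$ for $M_k$, breaking ties uniformly at random.
> 3. Follow $\mu_k$ for $\tau$ steps and record the outcomes.

From now on, $\mathrm{BR}$ refers to this algorithm. The tie-breaking rule matters only for obtaining the factor $A$ in one lower bound.

### 3.1 Main results

Widening the posterior is harmful even for a standard conjugate prior.

**Theorem 1.** *Let $0<\eta<1$ and*
$$
\delta=\frac{\eta^2(1-\eta)}{5760\,(2+\eta)^2(3+\eta)^2}.
$$
*For $S=m+2$ and $A=2$, there is a prior with known transitions and Bernoulli rewards, whose unknown means are independent and uniform on $[0,1]$, such that*
$$
\mathrm{BR}(K)\ge \delta K/8\qquad\text{for all }\ m\le K\le e^{\delta^2m/2}/24 .
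$$

The next two theorems describe the cost of tempering in general. Write $\zeta(u)=\min\{u,u^2\}$.

**Theorem 2.** *Suppose $f$ has blocks $\mathcal B_1,\dots,\mathcal B_B$, and put $D_j=|\mathcal B_j|\,(n+\log\log 3T)$. If $\gamma\le1/32$, then*
$$
\mathrm{BR}(K)\le C\tau\sqrt{nSAT}\,\log(SAT)\,\exp\Big(C\sum_{j=1}^B\zeta(\gamma D_j)\Big).
$$

**Theorem 3.** *For every $\eta>0$ with $\eta\ne1$, there is $\kappa=\kappa(\eta)>0$ with the following property. Let $B,m,A',g$ be positive integers with $A'\le A$ and $1+Bm+2g\le S$, and put $d=mA'g$. There is a prior with Bernoulli rewards, $B$ blocks of $mA'$ pairs and $n=4g$ such that*
$$
\mathrm{BR}(K)\ge\frac{\kappa^2K}{56}\qquad\text{for all }\ 2Bd\le K\le\frac18\exp\Big(\frac{B\,\zeta(\kappa d)}{150}\Big).
$$
*Moreover, $\kappa\ge c\gamma/\log^3(1/\gamma)$ whenever $\gamma\le\gamma_0$.*

Here $d=|\mathcal B_j|\,n/4$, so for small $\gamma$ the two exponents agree up to logarithmic factors. In particular, take one block and Bernoulli rewards. If $\gamma\le 1/(S^2A)$ and $\gamma\le1/32$, the bound of [2] holds up to a power of $\log(SAT)$. Above this threshold, Theorem 3 with $d\asymp S^2A$ gives an exponent of order $\kappa S^2A$. The threshold is the same on both sides of $\eta=1$.

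**Corollary 1.** *Fix $A$, $\tau$ and $\alpha>0$. Let $|\eta-1|=S^{-\alpha}$, with $S$ large. Assign an exponent $\sigma$ to each of four classes of priors with Bernoulli rewards:*

| | $n\le 2S$ | $n\le4$ |
|---|---|---|
| *arbitrary dependence* | $2-\alpha$ | $1-\alpha$ |
| *independent pairs* | $\min\{2-\alpha,\ 3-2\alpha\}$ | $1-2\alpha$ |

*If $\sigma\le0$, every prior in the class satisfies, for all $K$,*
$$
\mathrm{BR}(K)\le\sqrt{nST}\,\log(ST)\,e^{O((\log\log3T)^2)}.
$$
*If $\sigma>0$, some prior in the class has $\mathrm{BR}(K)\ge S^{-2\alpha-o(1)}K$ for all $S^2A\le K\le\exp(S^{\sigma-o(1)})$, while every prior in the class has $\mathrm{BR}(K)\le K^{2/3}$ for all $K\ge\exp(S^{\sigma+o(1)})$.*

## 4 True versus tempered posterior

Without the posterior sampling identity, we need to compare $p_k$ with $q_k$. Let $N_k(x)$ count the visits to $x$ before episode $k$, and let $\hat P_{k,x}$ be the empirical outcome law. Define
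$$
\ell_j(M)=\sum_{x\in\mathcal B_j}N_k(x)\,\mathrm{KL}(\hat P_{k,x}\,\|\,P^M_x)\ \ge0 .
$$
Then $L_k(M)$ is proportional to $\exp(-\sum_j\ell_j(M))$.

We may generate the outcomes at each pair in advance, as an i.i.d. sequence. These sequences are independent given $M^*$. For an unknown pair $x$, let $U_x$ be the maximum over $1\le i\le T$ of $i\,\mathrm{KL}(\hat P^{(i)}_x\|P_x^{M^*})$, where $\hat P^{(i)}_x$ is the empirical law of the first $i$ outcomes. Put
$$
u_0=4\log\big(2^{n-1}(1+\log_2T)\big).
$$

**Lemma 1.** *For $z\ge0$ and $0\le t\le1/8$,*
$$
\mathbb P(U_x>u_0+4z\mid M^*)\le e^{-z},\qquad \mathbb E[e^{tU_x}\mid M^*]\le e^{t(u_0+8)}.
$$

The proof is in Appendix A. Set
$$
\bar D_j=|\mathcal B_j|(u_0+8)\le CD_j,\qquad X=\exp\Big(16\sum_j\zeta(\gamma\bar D_j)\Big).
$$

**Lemma 2 (Approximate posterior sampling).** *If $\gamma\le1/32$ and $k\le K$, then*
$$
\mathbb E\int\frac{dp_k}{dq_k}\,dp_k\le X,\qquad \mathbb E\int\Big(\frac{dq_k}{dp_k}\Big)^2dp_k\le X .
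$$

*Proof.* Write $\langle\cdot\rangle$ for expectation under $p_k$. The blocks are independent under $p_k$, and
$$
\frac{dq_k}{dp_k}=\prod_j\frac{e^{-(\eta-1)\ell_j}}{\langle e^{-(\eta-1)\ell_j}\rangle}.
$$
Let $\chi(t)=\prod_j\langle e^{t\ell_j}\rangle\langle e^{-t\ell_j}\rangle$. The first integral equals $\chi(\gamma)$. The second is at most $\chi(2\gamma)$, because
$$
\langle e^{-s\ell_j}\rangle^{-2}\le\langle e^{s\ell_j}\rangle^2\le\langle e^{2s\ell_j}\rangle .
$$
By the arithmetic-geometric mean inequality,
$$
\langle e^{t\ell_j}\rangle\langle e^{-t\ell_j}\rangle\le\langle\cosh t\ell_j\rangle^2\le\langle\cosh^2t\ell_j\rangle.
$$
So both integrals are at most $\langle\prod_j\cosh^2(t\ell_j)\rangle$ with $t=2\gamma\le1/16$.

Averaging over $H_k$ replaces a draw from $p_k$ by $M^*$. We have $\ell_j(M^*)\le U_j:=\sum_{x\in\mathcal B_j}U_x$, and the $U_j$ are independent given $M^*$. Since $\zeta(2u)\le4\zeta(u)$, it suffices to show that
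$$
\mathbb E[\cosh^2(tU_j)\mid M^*]\le e^{4\zeta(t\bar D_j)}.
$$
If $t\bar D_j\ge1/2$, use $\cosh^2(tU_j)\le e^{2tU_j}$. Lemma 1 then gives the bound $e^{2t\bar D_j}\le e^{4\zeta(t\bar D_j)}$.

If $t\bar D_j<1/2$, convexity of $\sinh$ on $[0,\infty)$ gives
$$
\sinh(tU_j)\le2t\bar D_j\sinh\big(U_j/(2\bar D_j)\big)\le t\bar D_j\,e^{U_j/(2\bar D_j)} .
$$
As $\bar D_j\ge8$, Lemma 1 bounds the conditional mean of $\cosh^2(tU_j)=1+\sinh^2(tU_j)$ by $1+e\,t^2\bar D_j^2$. This is again at most $e^{4\zeta(t\bar D_j)}$. ∎

## 5 Analysis

This section proves Theorem 2.

### 5.1 Confidence sets and their widths

Put $\beta=u_0+4\log(SAK^2)$. Let $\mathcal M_k$ contain the MDPs that respect the known pairs and the outcome sets, and that satisfy
$$
N_k(x)\,\mathrm{KL}(\hat P_{k,x}\|P^M_x)\le\beta
$$
at every visited unknown pair. Lemma 1 and a union bound give the first inequality below. Cauchy–Schwarz and Lemma 2 then give the second:
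$$
\mathbb P(M^*\notin\mathcal M_k)\le K^{-2},\qquad \mathbb P(M_k\notin\mathcal M_k)\le\sqrt X/K. \tag{1}
$$

By Pinsker's inequality, the outcome laws at $x$ of two members of $\mathcal M_k$ are within $\sqrt{2\beta/N_k(x)}$ in total variation. Call $x$ *light* if $N_k(x)<\tau$, and *heavy* otherwise. If episode $k$ visits $x_1,\dots,x_\tau$, define
$$
Z_k=\mathbf 1\{\text{some }x_i\text{ is light}\}+\sum_{i:\,x_i\text{ heavy}}\sqrt{\frac{2\beta}{N_k(x_i)}},\qquad w_k=\tau\,\mathbb E[Z_k\mid H_k,M^*,M_k,\mu_k].
$$

Suppose $M,M^*\in\mathcal M_k$. Run $\mu_k$ in both MDPs, coupling the outcomes maximally until they first differ. The first difference occurs either at a light pair or at a heavy one, so the runs differ with probability at most $w_k/\tau$. Hence
$$
|V^M_{\mu_k}-V^{M^*}_{\mu_k}|\le w_k. \tag{2}
$$

At most $SA\tau$ episodes visit a light pair. If the $l$th visit to $x$ occurs in episode $k$ and $x$ is heavy, then $l\le N_k(x)+\tau\le2N_k(x)$. Cauchy–Schwarz therefore gives
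$$
\sum_kZ_k^2\le2SA\tau+8\tau\beta SA(1+\log T).
$$
By Jensen's inequality,
$$
\sum_{k=1}^K\mathbb E\,w_k^2\le10\,\tau^3\beta SA(1+\log T). \tag{3}
$$

### 5.2 Bounding regret by the widths

Define
$$
\underline v_k=\inf_{M\in\mathcal M_k}v(M),\qquad G_k(M)=(v(M)-\underline v_k)\,\mathbf 1\{M\in\mathcal M_k\}.
$$
Suppose $M^*,M_k\in\mathcal M_k$. Since $\underline v_k\le v(M_k)=V^{M_k}_{\mu_k}$, inequality (2) gives
$$
\Delta_k\le G_k(M^*)+w_k,\qquad G_k(M_k)\le\sup_{M\in\mathcal M_k}\big(V^{M_k}_{\mu_k}-V^M_{\mu_k}\big)\le2w_k .
$$
The second bound and (1) imply $\mathbb E\,G_k(M_k)^2\le4\,\mathbb E w_k^2+\tau^2/K^2$. The function $G_k$ is determined by $H_k$, so Cauchy–Schwarz and Lemma 2 give
$$
\mathbb E\,G_k(M^*)=\mathbb E\int G_k\,\frac{dp_k}{dq_k}\,dq_k\le\sqrt{X\,\mathbb E\,G_k(M_k)^2}.
$$
Charging regret $\tau$ on each failure event in (1), we obtain
$$
\mathbb E\Delta_k\le3\sqrt X\Big(\sqrt{\mathbb E w_k^2}+\frac\tau K\Big).
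$$
Sum over $k$, apply Cauchy–Schwarz and (3), and use $\beta\le Cn\log(SAT)$. This proves Theorem 2. ∎

## 6 Hard examples

Both examples start at a state that is not revisited during the episode. There, action 1 *enters* an unknown region, with zero reward and a known transition law. Every other action *stays out*: it pays a Bernoulli reward with known mean $u$ and moves to an absorbing state. Absorbing states pay nothing.

Let $W(M)$ be the value of entering and then acting optimally. Staying out leaves the posterior unchanged, so we write $Q_i$ for the tempered posterior after $i$ entering episodes. In both examples $Q_i(W>u)>0$, so infinitely many episodes enter and every $Q_i$ is defined.

**Lemma 3 (Trap).** *Let $N$ be a Poisson variable independent of the entire process, with $\mathbb EN\le K/2$. Suppose that*
$$
\mathbb E\,Q_N(W\ge u)\le\frac1{8K},\qquad \mathbb P\big(W(M^*)\ge u+\epsilon\big)\ge\frac12 .
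$$
*Then $\mathrm{BR}(K)\ge\epsilon K/8$.*

*Proof.* After the $N$th entry, each episode enters with conditional probability at most $Q_N(W\ge u)$, until one does. So the event $E$ that more than $N$ of the first $K$ episodes enter has probability at most $1/8$.

At least $K-N-K\mathbf 1_E$ of these episodes stay out. When $W(M^*)\ge u+\epsilon$, each of them costs at least $\epsilon$. Since $N$ is independent of $M^*$,
$$
\mathrm{BR}(K)\ge\epsilon\big(\tfrac12(K-\mathbb EN)-K/8\big)\ge\epsilon K/8. \qquad\blacksquare
$$

### 6.1 A wider posterior can be pessimistic

*Proof of Theorem 1.* Entering leads to one of $m$ states, chosen uniformly. At such a state $s$, the two actions pay Bernoulli rewards with independent uniform means $\vartheta_{s,1},\vartheta_{s,2}$, and both lead to an absorbing state. Thus
$$
W=\frac1m\sum_s\phi_s,\qquad \phi_s=\max\{\vartheta_{s,1},\vartheta_{s,2}\},\qquad \mathbb E\,\phi_s(M^*)=\frac23.
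$$
Set $u=2/3-2\delta$.

Let $e_s$ be the mean of $\phi_s$ under the tempered posterior, minus its mean under the true posterior. Suppose $s$ has been visited $j$ times. If $j=0$, then $e_s=0$.

If $j=1$, the observed reward is a fair bit, and $e_s$ depends only on this bit. The tempered law of the tested mean is $\mathrm{Beta}(1+\eta,1)$ or $\mathrm{Beta}(1,1+\eta)$. Its second moment, averaged over the bit, is
$$
\frac{(1+\eta)(2+\eta)+2}{2(2+\eta)(3+\eta)}=\frac13-2\xi,\qquad \xi=\frac{\eta\gamma}{12(2+\eta)(3+\eta)}.
$$
The maximum of $\vartheta$ and an independent uniform variable has mean $(1+\vartheta^2)/2$. Hence $e_s$ has mean $-\xi$ when $j=1$.

For general $j$, differentiate the posterior mean of $\phi_s$ with respect to the power. The derivative is the covariance of $\phi_s$ with the log-likelihood at $s$. Under a Beta law with both parameters at least one, $\log\vartheta$ and $\log(1-\vartheta)$ have variance at most $\pi^2/6$, by the trigamma formula. The log-likelihood is a sum of $j$ such terms, and $\phi_s$ has standard deviation at most $1/2$. Thus $|e_s|\le\min\{1,\gamma j\}$.

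Take $N$ Poisson with mean $\lambda m$, where $\lambda=\xi/(4\gamma)<1/4$. After $N$ entries, the visit counts $j_s$ are independent Poisson$(\lambda)$ variables. The rewards on first visits are independent fair bits, even conditionally on $N$ and the sequence of visited states, because no earlier observation concerns the new state.

Put $Y_s=e_s$ if $j_s\le1$, and $Y_s=\min\{1,\gamma j_s\}$ otherwise. The $Y_s$ are i.i.d., lie in $[-1,1]$ and satisfy $e_s\le Y_s$. Also,
$$
\mathbb EY_s\le-\xi\lambda e^{-\lambda}+\gamma\lambda^2\le-\xi\lambda/2=-5\delta .
$$

We now use Hoeffding's bound three times.

1. The true posterior mean of $W$ exceeds $2/3+\delta$ with probability at most $e^{-2\delta^2m}$. Indeed, it is a conditional expectation of $W(M^*)$, so it inherits Hoeffding's moment generating function bound by Jensen's inequality.
2. The average of the $Y_s$ exceeds $-4\delta$ with probability at most $e^{-\delta^2m/2}$.
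3. Outside these two events, $W$ has mean at most $u-\delta$ under the product measure $Q_N$. Then $Q_N(W\ge u)\le e^{-2\delta^2m}$.

Therefore $\mathbb E\,Q_N(W\ge u)\le3e^{-\delta^2m/2}\le1/(8K)$ in the stated range. In that range, we also have
$$
\mathbb P(W(M^*)\ge u+\delta)\ge1-e^{-2\delta^2m}\ge1/2.
$$
Lemma 3 completes the proof. ∎

### 6.2 A matching lower bound

We need two priors on a coin that Bayes' rule barely distinguishes, but between which the tempered rule has a systematic preference. For a sequence $y$ of flips, let $L_\vartheta(y)$ be its probability under bias $\vartheta$. Given distributions $\nu_0,\nu_1$ for the bias, define
$$
\psi_y(t)=\log\frac{\int L_\vartheta(y)^t\,\nu_1(d\vartheta)}{\int L_\vartheta(y)^t\,\nu_0(d\vartheta)} .
$$

**Lemma 4.** *For every $\eta>0$ with $\eta\ne1$, there are finitely supported $\nu_0,\nu_1$ on $(0,1)$ and numbers $\lambda\in(0,1]$ and $\kappa\in(0,1/10]$ with the following property. For either $b\in\{0,1\}$, draw $\vartheta\sim\nu_b$, and let $y$ consist of an independent Poisson$(\lambda)$ number $J$ of flips. Then*
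$$
\mathbb E\exp\big(\eta\kappa J+\tfrac12\psi_y(\eta)\big)\le1-\kappa .
$$
*For $\gamma\le\gamma_0$, one can take $\kappa\ge c\gamma/\log^3(1/\gamma)$.*

The proof is in Appendix B.

*Proof of Theorem 3.* Create $B$ groups of $m$ states, and $2g$ absorbing states labeled $(i,0)$ and $(i,1)$ for $i\le g$. Any remaining states are unreachable. Entering leads to a uniformly chosen state among the $Bm$ group states. Each of these has $A'$ *live* actions. Its other actions pay zero and lead to an absorbing state.

Give group $j$ an independent fair bit $b_j$. Each live pair in that group owns $g$ coins, whose biases are drawn independently from $\nu_{b_j}$. The pair pays a Bernoulli reward with mean $1/2+\kappa b_j$. Independently, it picks an index $i\le g$ uniformly, flips its $i$th coin, and moves to the absorbing state that records the index and the result.

Each group is a block with $d=mA'g$ coins, and $n=4g$. We have $W=1/2+\kappa\bar b$, where $\bar b$ is the average of the bits. Put
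$$
z=\kappa d,\qquad \pi_0=\tfrac12e^{-z},\qquad \delta=\tfrac14(1-e^{-z}),\qquad \theta=\tfrac12-\delta=\pi_0+\delta,
$$
and set $u=1/2+\kappa\theta$. Note that $\delta\ge\min\{1,z\}/7\ge\kappa/7$.

In every sampled MDP, the live actions at a state are tied. Each entry therefore flips a uniformly chosen coin among all $Bd$ coins. Take $N$ Poisson with mean $\lambda Bd\le K/2$. After $N$ entries, the coins have independent Poisson$(\lambda)$ numbers of flips, and the data from different groups are i.i.d.

Let $\Lambda_j$ be the log odds of $b_j=1$ under $Q_N$. Each observed reward adds at most $\eta\log(1+2\kappa)\le2\eta\kappa$ to $\Lambda_j$. Hence
$$
\Lambda_j\le\sum_{\text{coins in group }j}\big(2\eta\kappa J+\psi_y(\eta)\big),
$$
where $J$ and $y$ refer to the coin in question. The terms are independent given $b_j$, so Lemma 4 yields $\mathbb E\,e^{\Lambda_j/2}\le e^{-z}$.

Since $e^\Lambda/(1+e^\Lambda)\le e^{\Lambda/2}/2$, the bits of a draw from $Q_N$, averaged over the data, are i.i.d. with mean at most $\pi_0$. Chernoff's bound gives
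$$
\mathbb E\,Q_N(W\ge u)\le\exp\big(-B\,\mathrm{kl}(\theta\|\pi_0)\big),
$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

For $z\le6$, Pinsker's inequality gives $\mathrm{kl}(\theta\|\pi_0)\ge2\delta^2\ge\zeta(z)/150$. For $z>6$, we have $\theta\ge1/4$, and so
$$
\mathrm{kl}(\theta\|\pi_0)\ge z/4-\log2\ge z/8.
$$
Thus $\mathbb E\,Q_N(W\ge u)\le1/(8K)$ in the stated range.

Finally, the true bits satisfy $\bar b\ge1/2$ with probability at least $1/2$. On that event, $W(M^*)\ge u+\kappa\delta\ge u+\kappa^2/7$. Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* In each class, the exponent in Theorem 2 is $O(S^\sigma(\log\log3T)^2)$. This gives the claim for $\sigma\le0$. For $\sigma>0$, it gives $\mathrm{BR}(K)\le K^{2/3}$ whenever $K\ge\exp(S^\sigma\log^3S)$.

For the lower bounds, apply Theorem 3 with $\kappa\ge S^{-\alpha-o(1)}$. Take $(B,m,A')=(1,\lfloor(S-1)/2\rfloor,A)$ for arbitrary dependence, and $(\lfloor(S-1)/2\rfloor,1,1)$ for independent pairs. Take $g=\lfloor(S-1)/4\rfloor$ in the first column and $g=1$ in the second. Whenever $\sigma>0$, these choices give $B\zeta(\kappa d)\ge S^{\sigma-o(1)}$. ∎

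## 7 Conclusion

The guarantee for PSRL depends on the calibration of its samples, and extra variance is no substitute. The tolerable error in the weight given to data is set by the dimensions of the prior's independent blocks.

There is a safe way to give data less weight. For $\eta<1$, keep each episode independently with probability $\eta$, and apply Bayes' rule exactly to the retained data. The retained episodes form a run of ordinary PSRL, and retention of episode $k$ is independent of $\Delta_k$. The Bayesian regret is therefore at most $1/\eta$ times that of PSRL. Discarding half the episodes at most doubles the regret, whereas halving the weight of every episode can make the learning time exponential.

Several gaps remain. We have determined the exponent, but our polynomial prefactor is not the minimax one of [4]. For independent pairs, our upper and lower thresholds differ by a factor $\sqrt A$. The constants in our lower bounds are very small, so they make no prediction for MDPs of moderate size.

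## A Bounding the empirical divergence

We use Theorem I.3 of [15]. If $\hat P_I$ is the empirical law of $I$ independent draws from a distribution $P$ on at most $n$ points, then
$$
\mathbb E\exp\big(tI\,\mathrm{KL}(\hat P_I\|P)\big)\le(1-t)^{-(n-1)}\qquad(0\le t<1).
$$
We make this bound uniform in time by a reverse martingale argument, as in [16].

*Proof of Lemma 1.* Condition on $M^*$. The empirical laws $\hat P_i$ form a reverse martingale. By convexity, $\exp(\frac I2\mathrm{KL}(\hat P_i\|P))$ is a reverse submartingale in $i$. Doob's inequality and the cited bound with $t=1/2$ give
$$
\mathbb P\Big(\max_{I\le i<2I}i\,\mathrm{KL}(\hat P_i\|P)>u\Big)\le2^{n-1}e^{-u/4}.
$$
A union bound over the powers of two $I\le T$ proves the first claim.

Thus $U_x$ is stochastically dominated by $u_0$ plus four times a standard exponential variable. For $t\le1/8$, its moment generating function is at most $e^{tu_0}/(1-4t)\le e^{t(u_0+8)}$. ∎

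## B Constructing the two coin priors

*Proof of Lemma 4.* Write $\vartheta=\sin^2(\varphi/2)$. For an integer $r\ge1$, let $\nu^{(r)}$ be the law of $\vartheta$ when $\varphi$ is uniform on
$$
\{(2i-1)\pi/(2r):1\le i\le r\}.
$$
For an integer $t\ge0$, the mean of $\cos t\varphi$ is $(-1)^{t/(2r)}$ if $2r$ divides $t$, and zero otherwise. Consequently, $\nu^{(r)}$ and $\nu^{(2r)}$ agree on all polynomials in $\vartheta$ of degree below $2r$.

If $\eta>1$, take $(\nu_1,\nu_0)=(\nu^{(r)},\nu^{(2r)})$. If $\eta<1$, exchange them.

**The entropy gap.** Let $h$ be the binary entropy in nats. Substitute the series
$$
\log\sin^2\frac\varphi2=-2\log2-2\sum_{t\ge1}\frac{\cos t\varphi}t,\qquad
\log\cos^2\frac\varphi2=-2\log2-2\sum_{t\ge1}\frac{(-1)^t\cos t\varphi}t
$$
into $h$. Collecting terms gives
$$
h(\vartheta)=2\log2-1-\sum_{t\ge1}a_t\cos2t\varphi,\qquad a_t=\frac1{t(4t^2-1)}.
$$
The mean of $h$ under $\nu^{(r)}$ is therefore $2\log2-1+a_r-a_{2r}+a_{3r}-\cdots$. The series alternates with decreasing terms, and $a_{2r}\le a_r/8$. Hence
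$$
H:=\int h\,d\nu^{(r)}-\int h\,d\nu^{(2r)}\ge a_r-2a_{2r}\ge\frac3{16r^3}.
$$
By our choice of labels,
$$
(\eta-1)\int h\,d(\nu_1-\nu_0)=\gamma H. \tag{4}
$$

**A bound for any number of flips.** We obtain $\nu^{(2r)}$ from $\nu^{(r)}$ by moving $\varphi/2$ by $\pm\pi/(8r)$, with equal probabilities. This multiplies its sine and its cosine by factors in $[1/2,3/2]$. Under this coupling, the likelihoods of $j$ flips differ by a factor of at most $4^j$. Thus
$$
|\psi_y(\eta)|\le\eta j\log4. \tag{5}
$$

**Any fixed $\eta\ne1$.** Take $r=1$. Then $\nu^{(1)}$ is the point mass at $1/2$, and $\nu^{(2)}$ is symmetric about $1/2$. For a single flip, $\psi_y(\eta)$ does not depend on $y$. It is negative, by strict convexity or concavity of $\vartheta\mapsto\vartheta^\eta$.

Choose $\epsilon\in(0,1/10]$ with $\eta\epsilon+\psi_y(\eta)/2<0$ for a single flip. By (5), as $\lambda\to0$,
$$
\mathbb E\exp\big(\eta\epsilon J+\tfrac12\psi_y(\eta)\big)\le 1-c'\lambda+O(\lambda^2)
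$$
for both values of $b$, where $c'>0$ depends on $\eta$. Choose $\lambda$ so that the right side is below one. Then choose $\kappa\le\epsilon$ small enough.

**Small $\gamma$.** Take
$$
r=\lceil\log(1/\gamma)\rceil,\qquad \lambda=1,\qquad \kappa=\gamma H/16,\qquad R=2\log(4r).
$$
Then $\kappa\ge c\gamma/\log^3(1/\gamma)$. Every bias in either support satisfies $\min\{\vartheta,1-\vartheta\}\ge e^{-R}$. Write $\Phi=\eta\kappa J+\psi_y(\eta)/2$, and assume $\eta\le2$.

First condition on $J=j<2r$. Moment matching shows that $y$ has the same law under both values of $b$, and that $\psi_y(1)=0$. Differentiating,
$$
\mathbb E\,\psi_y'(1)=\sum_y\int L_\vartheta(y)\log L_\vartheta(y)\,d(\nu_1-\nu_0)=-j\int h\,d(\nu_1-\nu_0).
$$
The derivatives $\psi_y'$ and $\psi_y''$ are differences of means and of variances, respectively, of $\log L_\vartheta(y)\in[-jR,0]$. So $|\psi_y'|\le jR$ and $|\psi''_y|\le j^2R^2/4$.

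Taylor's theorem, (4) and $\eta\kappa\le\gamma H/8$ now give
$$
\mathbb E[\Phi\mid J=j]\le-\tfrac38\gamma Hj+\tfrac1{16}\gamma^2R^2j^2,\qquad |\Phi|\le\gamma Rj.
$$
For small $\gamma$, we have $\gamma Rj\le1$. Using $e^\Phi\le1+\Phi+\Phi^2$, we obtain
$$
\mathbb E[e^\Phi\mid J=j]\le1-\tfrac38\gamma Hj+2\gamma^2R^2j^2 .
$$

For $j\ge2r$, inequality (5) gives $e^\Phi\le5^j$. For small $\gamma$, these values of $J$ contribute at most
$$
\sum_{j\ge2r}\frac{5^j}{j!}\le e^{-2r}\le\gamma^2 .
$$

Finally, $\mathbb P(J=1)=1/e>1/3$ and $\mathbb EJ^2=2$. Averaging over $J$ gives
$$
\mathbb E\,e^\Phi\le1-\frac{\gamma H}8+\gamma^2(4R^2+1).
$$
Since $\gamma R^2r^3\to0$ as $\gamma\to0$, the right side is at most $1-\gamma H/16=1-\kappa$ for all $\gamma\le\gamma_0$. ∎
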